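# Posterior Variance Sampling without Matrix Concentration: An Elementary Analysis of BKB

Claude

*Autonomous unpublished manuscript*

## Abstract

The budgeted kernelized bandit algorithm (BKB) of Calandriello et al. (2019) accelerates GP-UCB by keeping a small random dictionary of inducing points. Its guarantees were derived from results on ridge leverage score sampling, which rest on matrix concentration. We give a self-contained proof that needs only scalar inequalities for its probabilistic steps. The main step passes through the pulled arms as in Gram–Schmidt, deleting the direction of each sampled arm and slightly stretching that of each unsampled arm. Markov's inequality shows that no arm becomes much longer, and Pythagoras' theorem then bounds the approximation error in all directions at once.

For finitely many arms, a reward of bounded RKHS norm and sub-Gaussian noise, we recover the multiplicative accuracy of the variances, a dictionary of size $\mathcal O((1+d_{\rm eff})\log(t/\delta))$, and the regret guarantee, all at the original oversampling rate. We also recover the originally stated confidence radius and regret constant 32 when the noise level is at most 1, the kernel is bounded by the regularizer $\lambda$, $T\ge2$ and $\delta\le1/2$.

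## 1 Introduction

GP-UCB (Srinivas et al., 2010) optimizes a noisy black-box function by pulling the arm with the largest upper confidence bound. Its cost grows quickly with the number of observations. BKB (Calandriello et al., 2019) reduces this cost by projecting the model on a dictionary of past arms, each kept with probability proportional to its estimated posterior variance. The main theorem on BKB says that the variances remain accurate, the dictionary remains small, and the regret remains comparable to the GP-UCB bound.

The hard part of that theorem is to show that the dictionary misses no important direction of the data. We review the tools that have been used for this kind of statement.

**Leverage score sampling.** Posterior variances of pulled arms are ridge leverage scores. Sampling by these scores gives an accurate Nyström approximation (Alaoui and Mahoney, 2015; Musco and Musco, 2017; Calandriello et al., 2017a), and the original analysis of BKB imports this fact. The proofs show that a *reweighted* sample approximates the covariance from both sides. They use matrix concentration inequalities, which are built on Lieb's concavity theorem or the Golden–Thompson inequality (Tropp, 2015).

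**Sparse kernel bandits.** Later analyses reuse these guarantees (Chowdhury and Gopalan, 2019; Calandriello et al., 2020). For an incremental variant, Zenati et al. (2022) express the confidence radius through the norm of the projection residual. We work with the same quantity.

**Randomly pivoted Cholesky.** Epperly (2026) and Fang et al. (2026) bound the spectral norm of a Nyström residual using trace inequalities for convex functions of a matrix. This is the work closest in spirit to ours. It concerns a different sampling rule, whose probabilities are recomputed after every selected point.

### 1.1 Contributions

BKB never reweights its sample, since it only uses the span of the dictionary. A one-sided bound on the orthogonal complement of that span is therefore enough. This bound (Lemma 4) is known in essence from the work on leverage scores. Our contribution is a short direct proof of it, which to our knowledge is new. It uses a convex function on $[0,1]$, Markov's inequality and a telescoping sum.

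The two moves in this proof are familiar rank-one updates. They correspond to the contraction and partial deletion of an edge in a graph (see, e.g., Li and Schild, 2018). Controlling a spectrum through rank-one updates is also the theme of Batson et al. (2012).

Given Lemma 4, variance accuracy is a triangle inequality. The induction over time and the bias–noise decomposition follow the plan of Calandriello et al. (2019), and the regret argument is that of Abbasi-Yadkori et al. (2011). We prove all of these steps. Besides Markov's inequality, the only probabilistic result we quote is Ville's inequality: a nonnegative supermartingale started at 1 ever reaches $1/\delta$ with probability at most $\delta$.

## 2 Background

**Notation.** We write $[t]=\{1,\dots,t\}$ and $\|v\|_A^2=v^\top Av$. Logarithms are natural.

**Optimization under bandit feedback.** The arm set $\mathcal A$ is finite. The kernel satisfies $k(x,x)\le\kappa^2$, and the reward $f$ has RKHS norm at most $F$. At step $t$ the learner pulls $x_t$ and observes $y_t=f(x_t)+\eta_t$. Given everything that precedes this observation, the noise satisfies $\mathbb E e^{s\eta_t}\le e^{s^2\xi^2/2}$ for all real $s$, where $\xi>0$. The regret is $R_T=\sum_{t\le T}r_t$, with $r_t=\max_{\mathcal A}f-f(x_t)$. These assumptions hold throughout.

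**Exact and sparse posteriors.** Fix $\lambda>0$. Let $K_t$ be the kernel matrix of $x_1,\dots,x_t$, and let $k_t(x)=(k(x_i,x))_{i\le t}$. A dictionary $S_t\subseteq[t]$ defines the Nyström kernel $\tilde k(x,x')=k_{S_t}(x)^\top K_{S_t}^+k_{S_t}(x')$, and hence $\tilde K_t$ and $\tilde k_t(x)$. With $\mathbf y_t=(y_i)_{i\le t}$, set

$$
\begin{aligned}
\sigma_t^2(x)&=\tfrac1\lambda\big(k(x,x)-k_t(x)^\top(K_t+\lambda I)^{-1}k_t(x)\big),\\
\tilde\sigma_t^2(x)&=\tfrac1\lambda\big(k(x,x)-\tilde k_t(x)^\top(\tilde K_t+\lambda I)^{-1}\tilde k_t(x)\big),\\
\tilde\mu_t(x)&=\tilde k_t(x)^\top(\tilde K_t+\lambda I)^{-1}\mathbf y_t .
\end{aligned}
$$

**Measures of complexity.** We use

$$
d_t=\sum_{i\le t}\sigma_t^2(x_i),\qquad \tilde d_t=\sum_{i\le t}\tilde\sigma_t^2(x_i),\qquad G_t=\log\det(I+K_t/\lambda).
$$

The effective dimension is $d_{\rm eff}=d_T$.

**The algorithm.** BKB takes deterministic oversampling rates $\bar q_t$ and data-dependent radii $\tilde\beta_t$. It pulls $x_1$ uniformly at random, observes $y_1$, and sets $S_1=\{1\}$. For $t=2,\dots,T$ it does the following.

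1. Choose $x_t$ maximizing $\tilde\mu_{t-1}(x)+\tilde\beta_{t-1}\tilde\sigma_{t-1}(x)$.
2. Form $S_t$ by including each $i\in[t]$ independently with probability $\min\{1,\bar q_t\tilde\sigma_{t-1}^2(x_i)\}$.
3. Observe $y_t$.

**Feature-space view.** Take coordinates on the span of the functions $k(x,\cdot)$, $x\in\mathcal A$. This gives $\phi:\mathcal A\to\mathbb R^n$ and $w\in\mathbb R^n$ with

$$
k(x,x')=\lambda\langle\phi(x),\phi(x')\rangle,\qquad f(x)=\langle w,\phi(x)\rangle,\qquad \|w\|\le\sqrt\lambda F .
$$

Let $\Phi_t$ have rows $\phi_i^\top=\phi(x_i)^\top$, $i\le t$. Let $P_t$ be the orthogonal projection on $\operatorname{span}\{\phi_i:i\in S_t\}$, so that $\tilde k(x,x')=\lambda\langle P_t\phi(x),P_t\phi(x')\rangle$. Define

$$
A_t=I+\Phi_t^\top\Phi_t,\qquad \tilde A_t=I+P_t\Phi_t^\top\Phi_tP_t .
$$

The identity $Z^\top(ZZ^\top+I)^{-1}=(I+Z^\top Z)^{-1}Z^\top$, applied to $Z=\Phi_t$ and $Z=\Phi_tP_t$, gives

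$$
\sigma_t(x)=\|\phi(x)\|_{A_t^{-1}},\qquad \tilde\sigma_t(x)=\|\phi(x)\|_{\tilde A_t^{-1}},\qquad \tilde\mu_t(x)=\phi(x)^\top\tilde A_t^{-1}P_t\Phi_t^\top\mathbf y_t. \tag{1}
$$

Moreover $d_t=\operatorname{Tr}(I-A_t^{-1})$ and $G_t=\log\det A_t$. Since $A_t$ increases with $t$, the variance $\sigma_t^2$ is nonincreasing and $d_t$ is nondecreasing.

## 3 Main results

We state the guarantees for general parameters first, and then specialize them.

**Theorem 1 (accuracy and size).** *Let $\varepsilon,\delta\in(0,1)$ and $\alpha=(1+\varepsilon)/(1-\varepsilon)$. Run BKB with any radii and with $\bar q_t\ge6\alpha\log(4t/\delta)/\varepsilon^2$. With probability at least $1-\delta^2/2$, for all $t\in[T]$ and $x\in\mathcal A$,*

$$
\sigma_t^2(x)/\alpha\le\tilde\sigma_t^2(x)\le\alpha\sigma_t^2(x)\qquad\text{and}\qquad |S_t|\le\alpha\bar q_t\big(2d_t+\tfrac1{32}\big).
$$

**Comparison.** Theorem 1 of Calandriello et al. (2019) uses a constant rate $\bar q\ge6\alpha\log(4T/\delta)/\varepsilon^2$, which is a special case. Its size bound is $3(1+\kappa^2/\lambda)\alpha\bar q\,d_t$, and ours is smaller once $d_t\ge1/32$. Some additive term is necessary, because $|S_1|=1$ while $d_1$ can be arbitrarily small.

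Put $\delta'=\delta-\delta^2/2$. Call the radii *admissible* if, whenever $d_t\le\alpha\tilde d_t$,

$$
\tilde\beta_t\ \ge\ \xi\sqrt{G_t+2\log(1/\delta')}+\sqrt{\alpha\lambda}\,F. \tag{2}
$$

**Theorem 2 (regret).** *In the setting of Theorem 1, suppose the radii are admissible. Let $c=1+\kappa^2/(2\lambda)$ and $\bar\beta=\max_{t\le T}\tilde\beta_t$. With probability at least $1-\delta$, the conclusions of Theorem 1 hold and*

$$
\sum_{t=2}^Tr_t^2\le4\alpha c\,\bar\beta^2G_T. \tag{3}
$$

*In particular, let $L_t=1+\log(1+\kappa^2t/\lambda)$. The radii $\tilde\beta_t=\xi\sqrt{\alpha L_t\tilde d_t+2\log(2/\delta)}+\sqrt{\alpha\lambda}F$ are admissible, and on the same event they give*

$$
R_T\le2\kappa F+2\alpha^{3/2}\sqrt{cT}\Big(\xi d_{\rm eff}L_T+\sqrt{\lambda F^2d_{\rm eff}L_T}+\xi\log(2/\delta)\Big).
$$

The next statement is the main theorem in the form given in the poster version of Calandriello et al. (2019), with the same radius and constants.

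**Corollary 3.** *Assume $\xi\le1$, $\kappa^2\le\lambda$, $T\ge2$ and $0<\delta\le1/2$. Run BKB with $\bar q_t=108\log(4t/\delta)$ and*

$$
\tilde\beta_t=2\sqrt{\tilde d_t\log t+\log(1/\delta)}+3\sqrt\lambda F .
$$

*With probability at least $1-\delta$, for all $t\in[T]$ and $x\in\mathcal A$,*

$$
\sigma_t^2(x)/2\le\tilde\sigma_t^2(x)\le2\sigma_t^2(x),\qquad |S_t|\le(432\,d_{\rm eff}+7)\log(4t/\delta),
$$

*and*

$$
R_T\le32\sqrt T\Big(d_{\rm eff}\log T+\sqrt{\lambda F^2d_{\rm eff}\log T}+\log(1/\delta)\Big).
$$

**On the normalization.** The poster leaves the parameter ranges implicit. Its radius does not involve $\xi$, so it presupposes a noise scale. Conditions on $T$ and $\lambda$ are also needed.

To see this, take three orthogonal arms with $f$ supported on one of them. The first pull can then cost $\kappa F$ with probability $2/3$. Yet the stated bound does not depend on $F$ when $T=1$, and it stays bounded when $\lambda\to0$ with $F=\lambda^{-1/2}$.

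The condition $\delta\le1/2$ is a convenience, used only to match this particular radius. Theorems 1 and 2 have none of these four restrictions.

## 4 Accuracy and size of the dictionary

### 4.1 The sampling lemma

We need to control every direction orthogonal to the sample, including directions chosen after seeing it. The proof reduces this to controlling the lengths of just $t$ vectors.

**Lemma 4.** *Let $A\succ0$, $\phi_1,\dots,\phi_t\in\mathbb R^n$, $s_i=\|\phi_i\|_{A^{-1}}^2$, $\ell>1$ and $\varepsilon>0$. Let $S$ contain each $i\in[t]$ independently with probability $p_i\ge\min\{1,3\ell s_i/\varepsilon^2\}$. With probability at least $1-t3^{-\ell}$, every $v$ orthogonal to $\{\phi_i:i\in S\}$ satisfies*

$$
\sum_{i\le t}\langle\phi_i,v\rangle^2\le\varepsilon^2\|v\|_A^2 .
$$

**Proof.** Put $\theta_i=\sqrt{1-p_i/\ell}$ and $M_0=A^{-1/2}$. For $i=1,\dots,t$, let $a_i=M_{i-1}\phi_i$, let $\Pi_i$ be the orthogonal projection on $\operatorname{span}(a_i)$, and set

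$$
M_i=D_iM_{i-1},\qquad D_i=\begin{cases}I-\Pi_i&\text{if }i\in S\quad\text{(delete)},\\ I-\Pi_i+\theta_i^{-1}\Pi_i&\text{if }i\notin S\quad\text{(stretch)}.\end{cases}
$$

*No arm grows much.* Condition on the first $i-1$ draws, which determine $M_{i-1}$ and $\Pi_i$. For a unit vector $z$ with $h=\|\Pi_iz\|^2\in[0,1]$,

$$
\mathbb E\|D_iz\|^{2\ell}=p_i(1-h)^\ell+(1-p_i)(1-h+h/\theta_i^2)^\ell .
$$

The right side is convex in $h$. It equals 1 at $h=0$. At $h=1$ it equals $(1-p_i)/(1-p_i/\ell)^\ell$, which is at most 1 by Bernoulli's inequality. Hence it is at most 1 throughout.

It follows that $\mathbb E\|M_i\phi_j\|^{2\ell}$ is nonincreasing in $i$, and so $\mathbb E\|a_j\|^{2\ell}\le s_j^\ell$. By Markov's inequality and a union bound, with probability at least $1-t3^{-\ell}$,

$$
\|a_j\|^2\le3s_j\quad\text{for all }j\in[t]. \tag{4}
$$

*The errors telescope.* Assume (4), and let $v$ be orthogonal to the sampled vectors. Define

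$$
b_0=A^{1/2}v,\qquad b_i=(I-\Pi_i+\theta_i\Pi_i)\,b_{i-1}.
$$

We claim that $M_i^\top b_i=v$ for all $i$. This is clear for $i=0$. If it holds for $i-1$, then

$$
\langle a_i,b_{i-1}\rangle=\langle\phi_i,v\rangle. \tag{5}
$$

For $i\notin S$, the map defining $b_i$ is $D_i^{-1}$. For $i\in S$, (5) gives $\Pi_ib_{i-1}=0$, so both that map and $D_i$ fix $b_{i-1}$. In either case $D_ib_i=b_{i-1}$. Since $D_i$ is symmetric, the claim follows.

If $i\notin S$, then $p_i<1$, so (4) gives $\|a_i\|^2\le\varepsilon^2p_i/\ell$. By (5) and Pythagoras' theorem,

$$
\langle\phi_i,v\rangle^2=\|a_i\|^2\|\Pi_ib_{i-1}\|^2\le\varepsilon^2\,\frac{p_i}{\ell}\,\|\Pi_ib_{i-1}\|^2=\varepsilon^2\big(\|b_{i-1}\|^2-\|b_i\|^2\big).
$$

If $i\in S$, both ends of this inequality are zero. Summing over $i$ gives the bound $\varepsilon^2\|b_0\|^2=\varepsilon^2\|v\|_A^2$. ∎

### 4.2 From the residual to the variances

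Call $S_t$ *accurate* if $\|\Phi_tv\|\le\varepsilon\|v\|_{A_t}$ whenever $P_tv=0$. Since $\|v\|_{A_t}^2=\|v\|^2+\|\Phi_tv\|^2$, accuracy implies

$$
\|\Phi_t(I-P_t)v\|\le\rho\|v\|\quad\text{for all }v,\qquad\text{where }\rho=\frac{\varepsilon}{\sqrt{1-\varepsilon^2}}. \tag{6}
$$

Note that $1+\rho\le(1+\varepsilon)/\sqrt{1-\varepsilon^2}=\sqrt\alpha$.

**Lemma 5.** *If $S_t$ is accurate, then $\sigma_t^2/\alpha\le\tilde\sigma_t^2\le\alpha\sigma_t^2$ on $\mathcal A$.*

**Proof.** The numbers $\|v\|_{A_t}$ and $\|v\|_{\tilde A_t}$ are the Euclidean lengths of $(v,\Phi_tv)$ and $(v,\Phi_tP_tv)$. Both are at least $\|v\|$, and by (6) they differ by at most $\rho\|v\|$. Each is therefore at most $1+\rho\le\sqrt\alpha$ times the other. Thus $A_t/\alpha\preceq\tilde A_t\preceq\alpha A_t$. Invert and use (1). ∎

### 4.3 Proof of Theorem 1

Let $\ell_t=2\log(4t/\delta)>2$, so that $\bar q_t\ge3\alpha\ell_t/\varepsilon^2$. Let $E_t$ be the event that $S_t$ is accurate and $|S_t|\le1+\ell_t+2\alpha\bar q_td_t$. The event $E_1$ always holds. For $t\ge2$, condition on any history up to the choice of $x_t$ in which $E_{t-1}$ holds. The draws forming $S_t$ are then independent with fixed probabilities.

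*Accuracy.* By Lemma 5 and $\sigma_{t-1}\ge\sigma_t$, we have $\bar q_t\tilde\sigma_{t-1}^2(x_i)\ge3\ell_t\sigma_t^2(x_i)/\varepsilon^2$. Lemma 4 with $A=A_t$ shows that $S_t$ is accurate except with probability $t3^{-\ell_t}$.

*Size.* We have $|S_t|\le1+N$, where $N=|S_t\cap[t-1]|$. By Lemma 5, the mean $m$ of $N$ is at most $\alpha\bar q_td_{t-1}\le\alpha\bar q_td_t$. Independence gives $\mathbb E3^N\le e^{2m}\le3^{2m}$. Hence $N\le2m+\ell_t$ except with probability $3^{-\ell_t}$.

Now sum over the first step at which $E_t$ fails. With $\nu=2\log3>2.19$, the total probability is at most

$$
\sum_{t\ge2}(t+1)\Big(\frac{\delta}{4t}\Big)^{\nu}\le\frac{\delta^2}{16}\cdot\frac32\int_1^\infty u^{1-\nu}\,du=\frac{3\delta^2}{32(\nu-2)}<\frac{\delta^2}{2}.
$$

On $\bigcap_tE_t$, Lemma 5 gives the variance bounds. For the size bound, $\varepsilon/\alpha\le\varepsilon(1-\varepsilon)\le1/4$ implies $\alpha\bar q_t\ge48\ell_t\ge32(1+\ell_t)$. ∎

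## 5 Regret analysis

### 5.1 Confidence intervals

Write $\boldsymbol\eta_t=(\eta_i)_{i\le t}$ and $N_t=\|\Phi_t^\top\boldsymbol\eta_t\|_{A_t^{-1}}$. This noise term does not involve $P_t$, so resampling the dictionary causes no difficulty.

**Lemma 6.** *If $S_t$ is accurate, then $|\tilde\mu_t(x)-f(x)|\le(N_t+\sqrt{\alpha\lambda}F)\,\tilde\sigma_t(x)$ for all $x\in\mathcal A$.*

**Proof.** Drop the index $t$ and let $v=\tilde A^{-1}\phi(x)$. By (1),

$$
\tilde\mu(x)=\langle\Phi Pv,\Phi w+\boldsymbol\eta\rangle,\qquad f(x)=v^\top\tilde Aw=\langle v,w\rangle+\langle\Phi Pv,\Phi Pw\rangle .
$$

Subtracting,

$$
\tilde\mu(x)-f(x)=\langle Pv,\Phi^\top\boldsymbol\eta\rangle+\langle\Phi Pv,\Phi(I-P)w\rangle-\langle v,w\rangle .
$$

Since $\tilde\sigma^2(x)=\|v\|^2+\|\Phi Pv\|^2$, each of $\|Pv\|_A$, $\|\Phi Pv\|$ and $\|v\|$ is at most $\tilde\sigma(x)$. Cauchy–Schwarz and (6) bound the absolute value of the sum by $(N_t+\rho\|w\|+\|w\|)\tilde\sigma(x)$. Finally, $(1+\rho)\|w\|\le\sqrt{\alpha\lambda}F$. ∎

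**Lemma 7** (Abbasi-Yadkori et al., 2011). *With probability at least $1-\delta'$, $N_t^2\le\xi^2(G_t+2\log(1/\delta'))$ for all $t$.*

**Proof.** For fixed $g\in\mathbb R^n$, the noise assumption makes $\exp(\langle\Phi_tg,\boldsymbol\eta_t\rangle/\xi-\|\Phi_tg\|^2/2)$ a nonnegative supermartingale started at 1. The same holds for its average over $g\sim\mathcal N(0,I)$. Completing the square shows that this average is $\exp(N_t^2/(2\xi^2)-G_t/2)$. Apply Ville's inequality. ∎

### 5.2 Proof of Theorem 2

With probability at least $1-\delta^2/2-\delta'=1-\delta$, all the events $E_t$ and the event of Lemma 7 hold. Then $d_t\le\alpha\tilde d_t$, so (2) and Lemma 6 give $|\tilde\mu_t-f|\le\tilde\beta_t\tilde\sigma_t$ on $\mathcal A$. For $t\ge2$, the choice of $x_t$ yields

$$
r_t\le\tilde\mu_{t-1}(x_t)+\tilde\beta_{t-1}\tilde\sigma_{t-1}(x_t)-f(x_t)\le2\bar\beta\,\tilde\sigma_{t-1}(x_t)\le2\sqrt\alpha\,\bar\beta\,\sigma_{t-1}(x_t).
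$$

Let $s=\sigma_{t-1}^2(x_t)\le\kappa^2/\lambda$. Since $\det A_t=(1+s)\det A_{t-1}$,

$$
s\le(1+s/2)\log(1+s)\le c\,(G_t-G_{t-1}).
$$

Summing over $t$ proves (3).

For the explicit radii we use the comparison of $G_t$ with $d_t$ due to Calandriello et al. (2017b). Let $z_j\in[1,1+\kappa^2t/\lambda]$ be the eigenvalues of $A_t$, so that $d_t=\sum_j(1-1/z_j)$. The inequality $\log z\le z-1$ is equivalent to $\log z\le(1-1/z)(1+\log z)$. Therefore

$$
G_t\le\sum_j(1-1/z_j)(1+\log z_j)\le d_tL_t. \tag{7}
$$

Together with $\delta'\ge\delta/2$, this proves admissibility.

Put $D=d_{\rm eff}L_T$ and $\Lambda=\log(2/\delta)$. Then $G_T\le D$, and $\tilde d_t\le\alpha d_{\rm eff}$ gives $\bar\beta\le\alpha(\xi\sqrt{D+2\Lambda}+\sqrt\lambda F)$. By $r_1\le2\kappa F$, Cauchy–Schwarz and (3),

$$
R_T\le2\kappa F+2\bar\beta\sqrt{\alpha cTD}.
$$

The stated bound follows from $\sqrt{D(D+2\Lambda)}\le D+\Lambda$. ∎

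### 5.3 Proof of Corollary 3

Take $\varepsilon=1/3$, so that $\alpha=2$ and $6\alpha/\varepsilon^2=108$. The variance and size bounds are then those of Theorem 1. It remains to check the radius and the constant.

*Admissibility.* We first show that $G_t\le2d_t\log t+\log2$. For $t=1$ this follows from $\kappa^2\le\lambda$. For $t\ge2$, insert $1+\log z\le2\log t+z/t^2$ in the middle term of (7). Since $\sum_j(z_j-1)\le t$, this gives $G_t\le2d_t\log t+1/t$, and $1/t<\log 2$.

Next, $\delta\le1/2$ implies $\delta'\ge\frac32\delta^2$, so $2\log(1/\delta')\le4\log(1/\delta)-\log2$. Whenever $d_t\le2\tilde d_t$, we obtain

$$
G_t+2\log(1/\delta')\le4\big(\tilde d_t\log t+\log(1/\delta)\big).
$$

As $\xi\le1$ and $\sqrt2\le3$, condition (2) holds.

*The constant.* Work on the event of Theorem 2. Now let $D=d_{\rm eff}\log T$, $\Lambda=\log(1/\delta)$ and $B=D+\sqrt{\lambda F^2D}+\Lambda$. From $\bar\beta\le2\sqrt{2D+\Lambda}+3\sqrt\lambda F$ we get $\bar\beta\sqrt D\le3B$. For $T\ge2$ we have $e(1+T)\le T^4$, so (7) gives $G_T\le4D$. With $c\le3/2$, inequality (3) becomes $\sum_{t\ge2}r_t^2\le432B^2$.

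We compare the first pull with the second. Since $A_2\preceq3I$, we have $\|\phi_1\|^2+\|\phi_2\|^2\le3d_2\le3d_{\rm eff}$. Using $T\log T\ge1$,

$$
r_1-r_2=\langle w,\phi_2-\phi_1\rangle\le\sqrt{6\lambda F^2d_{\rm eff}}\le\sqrt{6T}\,B .
$$

Apply Cauchy–Schwarz to $2r_2+r_3+\dots+r_T$, whose squared coefficients sum to $T+2\le2T$. This gives

$$
R_T\le\big(\sqrt6+\sqrt{864}\big)\sqrt T\,B\le32\sqrt T\,B .\qquad∎
$$

## 6 Discussion

**What is simplified.** The table compares the two analyses.

| Step | Calandriello et al. (2019) | This paper |
|---|---|---|
| Dictionary accuracy | Imported sampling theorem, based on matrix concentration | Scalar moment bound and telescoping sum |
| Variance accuracy | Guarantees for leverage score estimators | Triangle inequality |
| Dictionary size | Extra factor $1+\kappa^2/\lambda$ | Newest arm counted separately, no such factor |
| Confidence and regret | Self-normalized bound and optimism | Same method, proved in full |

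The maps $M_i$ appear only in the proof. The algorithm and its cost for a given dictionary size are unchanged.

**What Lemma 4 does not give.** The lemma is one-sided and says nothing about a reweighted sample, so it does not replace matrix concentration for methods that use the weights. Its union bound also costs $\log t$, where Musco and Musco (2017) pay only the logarithm of the sum of the scores. BKB loses nothing from this, because its original oversampling rate already contains $\log T$.
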